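# Sample Complexity of Smooth Recurrent Models Through the Lens of Topological Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for selective state-space models (SSMs) and recurrent neural networks (RNNs) usually rest on stability, and they deteriorate quickly with the sequence length $T$ once the recurrence can expand. This paper shows that topological entropy decides whether the number of samples must grow linearly in $T$. For every smooth recurrent model with compact state space, $W$ bounded parameters and entropy $h$, the generalization gap on $m$ samples is $O(\sqrt{(Wh+o(1))T/m})$. With a linear readout, the sample complexity is $o(T)$ **if and only if** $h=0$. The coefficient $Wh$ is optimal, and the criterion fails at every finite order of smoothness. A selective SSM block has zero entropy for every state matrix. For unstable diagonal blocks, we show that the worst-case gap is $\Theta(\sqrt{W\log T/m})$, where the norm-based bound is exponential in $T$. For tanh RNNs, linear sample complexity is possible exactly when some neuron lies on two cycles of the connectivity graph, and it can occur at spectral radius zero.

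## 1 Introduction

Recurrent models, from classical RNNs to Mamba [2], apply the same parameters at every step of a long sequence. If the recurrence is contractive or stable, this reuse costs no extra samples [3, 4, 5]. Otherwise, a perturbation of the parameters can grow like $\Lambda^T$, and covering the parameter space gives sample complexity $O(WT\log\Lambda)$. Particular networks do need a number of samples linear in $T$ [6, 7]. These results leave open which property of a given architecture forces that cost.

Honarpisheh, Bozdag, Camps and Sznaier [1] propose a spectral answer. Their bound for selective SSMs is independent of $T$ when the spectral abscissa $s_{\mathbf A}$ of the state matrix is negative, and exponential in $T$ when it is positive. They prove an exponential lower bound on the Rademacher complexity of the outputs and conclude that unstable models generalize poorly. They also suggest that the spectral radius plays the same role for nonlinear RNNs.

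We show that linear growth is decided by the *number* of trajectories a model can produce, whatever the speed at which they separate. The map $x\mapsto\tanh(2x)$ illustrates the difference. It amplifies a perturbation of the origin by $2^T$, yet it has only $O(T/\epsilon)$ trajectories of length $T$ that can be told apart at resolution $\epsilon$. The exponential growth rate of this count is the topological entropy.

The difficulty is that entropy concerns one input sequence at a time, whereas generalization concerns many sequences at once. Even two behaviors per sequence could combine into all $2^m$ labelings of a sample. We rule this out by using Yomdin's theory of smooth maps to control the shape of the parameter sets on which each behavior occurs. The contributions are as follows.

- **For all smooth recurrent models**, we bound the generalization gap by the entropy and prove that zero entropy is necessary and sufficient for sublinear sample complexity (Theorem 3.4).
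- **For selective SSMs**, we prove that $O(WL\log T)$ samples suffice at depth $L$ with no condition on the spectrum. This is tight for one unstable block (Theorem 4.1).
- **For tanh RNNs**, we classify the connectivity graphs that allow linear sample complexity, and we disprove the spectral-radius suggestion (Theorem 4.2).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and $\log$ for the base-two logarithm. The letter $K$ denotes absolute constants. The positive constants $C,c$, and those in $O(\cdot)$, may change from line to line and may depend on the model, including its dimensions and parameter bounds. They never depend on the length $T$, the sample size $m$, the margin $\gamma$, or the order of differentiation $r$. We assume the usual measurability conditions.

### 2.2 Recurrent and State-Space Models

A **recurrent model** has a parameter box $\Theta$, identified with $[0,1]^W$, a compact state space $X\subset\mathbb R^n$ and an input set $U$. On the input $u=(u[1],\dots,u[t])$ it computes

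$$
x[0]=\xi(\theta),\qquad x[i]=\Phi(\theta,x[i-1],u[i]),\qquad z_\theta(u)=g(\theta,x[t]),\tag{1}
$$

where $\xi$ and $\Phi$ take values in $X$. Let $\mathcal F_T=\{z_\theta:\theta\in\Theta\}$, viewed as functions on sequences of length at most $T$.

The model has a *linear readout* if $g=w^\top x$, where $w\in[-1,1]^n$ is a block of parameters that does not enter $\xi$ or $\Phi$. It has a *free initial state* if $X$ is a box and $x[0]$ is a block of parameters that ranges over $X$ and does not enter $\Phi$.

The **selective SSM block** of [1] has $d$ channels with $N$ states each:

$$
\begin{aligned}
x[t+1]&=e^{\Delta[t]\mathbf A_c}x[t]+\Delta[t](\mathbf I_d\otimes\mathbf W_Bu[t])u[t],\\
y[t]&=(\mathbf I_d\otimes u[t]^\top\mathbf W_C^\top)x[t],\qquad \Delta[t]=\ln(1+e^{p+q^\top u[t]}).
\end{aligned}\tag{2}
$$

Here $x[1]=0$, $u[t]\in[-1,1]^d$, and the output is $w^\top y[t]$ at the last position.

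More generally, an **$L$-layer selective SSM** sets $v^0=0$ and $x^\ell[1]=0$, and computes

$$
\begin{aligned}
x^\ell[t+1]&=\mathbf A_\ell(\theta,u^\ell[t])\,x^\ell[t]+b_\ell(\theta,u^\ell[t]),\\
v^\ell[t]&=v^{\ell-1}[t]+\mathbf C_\ell(\theta,u^\ell[t])\,x^\ell[t]+e_\ell(\theta,u^\ell[t]).
\end{aligned}\tag{3}
$$

The first layer reads $u^1=u$. Later layers read the normalized stream $u^{\ell+1}[t]=v^\ell[t]/\sqrt{1+\|v^\ell[t]\|_2^2}$, and the output is $w^\top v^L[t]$. The coefficient maps $\mathbf A_\ell,b_\ell,\mathbf C_\ell,e_\ell$ may be any real-analytic functions on a neighborhood of $\Theta\times[-2,2]^d$. The block (2) is a case with $L=1$.

## 3 Generalization Bounds for Smooth Recurrent Models

For a loss $l$ and $m$ i.i.d. examples $(u_{(i)},y_{(i)})$, define

$$
\operatorname{Gap}=\sup_{\theta\in\Theta}\Big|\mathbb E\,l(z_\theta(u),y)-\frac1m\sum_{i=1}^m l(z_\theta(u_{(i)}),y_{(i)})\Big|.
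$$

The following dimension controls the sample complexity from both sides (Lemma B.4).

**Definition 3.1 (Fat-shattering dimension).** Inputs $u_{(1)},\dots,u_{(k)}$ are $\gamma$-shattered if there are thresholds $a_i$ such that every $\sigma\in\{\pm1\}^k$ has a parameter $\theta$ with $\sigma_i(z_\theta(u_{(i)})-a_i)\ge\gamma$ for all $i$. The largest such $k$ is $\operatorname{fat}_\gamma(\mathcal F_T)$.

**Definition 3.2 (Entropy).** Fix one input of length $T$. Partition $\Theta$ into as few sets as possible so that any $\theta,\theta'$ in the same set satisfy

$$
\|\theta-\theta'\|<\epsilon\quad\text{and}\quad\|x_\theta[t]-x_{\theta'}[t]\|<\epsilon\qquad(0\le t\le T).
$$

Let $\mathcal N_T(\epsilon)$ be the largest number of sets that any input requires. The entropy of the model is

$$
h=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\log\mathcal N_T(\epsilon).
$$

Similarly, freeze both $\theta$ and the input, and partition $X$ so that trajectories starting in the same set stay less than $\epsilon$ apart at times $0,\dots,T$. Let $\mathcal R_T(\epsilon)$ be the largest number of sets required. The same formula with $\mathcal R_T$ defines $h_{\rm cell}$.

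The number $h_{\rm cell}$ is the topological entropy of the driven recurrence [12, 13], taken uniformly over parameters and inputs. Like $s_{\mathbf A}$, it depends on the dynamics alone.

**Proposition 3.3.** *If $\Phi$ is Lipschitz in $(\theta,x)$, uniformly in $u$, then $h\le h_{\rm cell}$. With a free initial state, $h=h_{\rm cell}$ and the upper limit in Definition 3.2 is a limit.*

### 3.1 Main Result

**Assumption 3.1 (Smoothness).** The maps $\xi$, $g$ and $\Phi(\cdot,\cdot,u)$ are $C^\infty$ on fixed neighborhoods of their domains, and each derivative is bounded there uniformly in $u$. The model is *analytic* if the derivatives of each order $j\ge1$ are bounded by $j!\,C^j$.

**Assumption 3.2 (Loss function).** The loss is $l=l_1+l_2$. For every label $y$, each $l_i(\cdot,y)$ is monotone, takes values in $[0,1]$, and is $\mathfrak l$-Lipschitz, with $\mathfrak l\ge1$.

Tanh RNNs, GRUs, LSTMs and their stacks are analytic when inputs and weights are bounded. Assumption 3.2 covers the ramp loss and the truncated cross-entropy, hinge, absolute and squared losses. Neither assumption involves stability.

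**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) There are scales $\epsilon_r\in(0,1)$ such that, for all integers $r\ge2$ and $T\ge1$ and all $\gamma\in(0,1]$,*

$$
\operatorname{fat}_\gamma(\mathcal F_T)\le W\log\mathcal N_T(\epsilon_r)+C\Big(1+\frac{T+\ln(1/\gamma)}r\Big)\ln r.\tag{4}
$$

*For an analytic model, $\epsilon_r\ge e^{-Cr}$.*

*(ii) For each $\eta>0$ there is a constant $C_\eta$ such that, for all $T,m$ and every data distribution, with probability at least $1-\delta$,*

$$
\operatorname{Gap}\le K\sqrt{\frac{(Wh+\eta)T+C_\eta+\ln(2\mathfrak l/\delta)}m}.\tag{5}
$$

*(iii) Suppose the readout is linear and $h>0$. Then there are $\gamma,c>0$ such that $\operatorname{fat}_\gamma(\mathcal F_T)\ge cT$ for infinitely many $T$, and for all large $T$ if the initial state is free. For these $T$ and the ramp loss at margin $\gamma$, every learner has worst-case expected excess risk $\Omega(\min\{1,\sqrt{T/m}\})$.*

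*In particular, a smooth recurrent model with a linear readout has sample complexity $o(T)$ for every such loss if and only if $h=0$.*

*Proof sketch.* Fix an input and a set of parameters whose trajectories stay $\epsilon_r$-close. We cover this set by charts on which the state has bounded derivatives up to order $r$. After $r$ steps the derivatives have grown exponentially. Only the part of each chart that stays close to a reference trajectory matters, however, and the Yomdin–Gromov lemma restores the bounds there at a cost of $r^C$ new charts.

The final charts are long compositions of very high algebraic degree, so sign-pattern bounds are of no use on them directly. We instead replace each chart, together with the output on it, by Taylor patches. The patches must be accurate to about $\gamma\Lambda^{-T}$, which takes only about $(\Lambda^T/\gamma)^{W/r}$ of them. This is the only place where the full sensitivity $\Lambda^T$ is paid for, and it enters with the exponent $W/r$.

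Quantifier elimination then gives, for each input, a short list of polynomials in $\theta$ whose signs separate large outputs from small ones. Counting sign vectors over all inputs proves (4), and taking $r$ large proves (5). For (iii), we apply the Sauer–Shelah lemma to the prefixes of one input. Appendix D contains the full proof.

**Remark 3.1 (Exponentially small margins).** By (4), $\operatorname{fat}_\gamma(\mathcal F_T)\le(Wh+o(1))T$ even when $\gamma=e^{-\kappa T}$ for a fixed $\kappa$. Suppose a model with a linear readout shatters linearly many unrelated sequences at such a margin. The proof of (iii) then shows that, for infinitely many $T$, it shatters linearly many prefixes of a single sequence at a constant margin.

## 4 Analysis

Table 1 compares our results with earlier bounds.

**Table 1.** Growth of the sample complexity in $T$ for a fixed architecture and accuracy.

| Model | Specification | Earlier upper bound | This paper |
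|---|---|---|---|
| Smooth, linear readout | $h=0$ | $O(T)$ | $o(T)$ |
| Smooth, linear readout | $h>0$ | $O(T)$ | $O(WhT)$, and not $o(T)$ |
| Diagonal selective block | $s_{\mathbf A}>0$ | $e^{O(T)}$ [1]; $O(T)$ by covering $\Theta$ | $\Theta(W\log T)$ |
| $L$-layer selective SSM | any spectrum | $O(T)$ by covering $\Theta$ | $O(WL\log T)$ |
| Tanh RNN | diagonal, any weight bound | $O(T)$ | $O(T^{2/3}\log T)$ |
| Tanh RNN | a matrix with $\mathbf A^2=0$ | $O(T)$ | $\Theta(T)$ |

**Selective SSMs.** The state of an unstable block is unbounded, so we represent it by the unit vector $\hat x=(x,1)/\|(x,1)\|_2$. Any number of steps of (2) then has the form $\hat x\mapsto\mathbf M\hat x/\|\mathbf M\hat x\|_2$ with $\mathbf M$ invertible. Whether a coordinate exceeds a threshold is determined by the signs of one linear and one quadratic polynomial in the initial state. Applying Lemma B.1 to $O(T/\epsilon)$ such tests gives $\mathcal R_T(\epsilon)\le(CT/\epsilon)^{Nd+1}$. Thus the entropy is zero for every $\mathbf A_c$. Linearity in the state also lets us find the precise rate.

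**Theorem 4.1.** *(i) Every $L$-layer selective SSM with $W$ parameters satisfies, for $\gamma\in(0,1]$,*

$$
\operatorname{fat}_\gamma(\mathcal F_T)\le10\,WL\log\big(T+\ln(1/\gamma)\big)+C.
$$

*Hence, under Assumption 3.2, with probability at least $1-\delta$,*

$$
\operatorname{Gap}\le K\sqrt{\frac{WL\log T+C+\ln(2\mathfrak l/\delta)}m}.
$$

*(ii) Consider the block (2) with $d\ge2$ and diagonal $\mathbf A_c$. Suppose each diagonal entry can range over $[s/2,s]$ for some $s>0$, and the other parameters range over a box with the origin in its interior. Then*

$$
\operatorname{fat}_1(\mathcal F_T)\ge\tfrac1{12}W\log T-C.
$$

For large $T$, the worst-case expected ramp-loss gap of such a block is therefore $\min\{1,\sqrt{W\log T/m}\}$, up to absolute constants. The size of the positive spectral abscissa affects only the additive constants. This is consistent with the exponential lower bound in [1, Theorem 4.1], which measures the magnitude of the raw outputs and does not pass to a bounded loss.

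**RNNs.** Let $G$ be a directed graph on $n$ neurons, with loops allowed. Consider

$$
x[t]=\tanh(\mathbf Ax[t-1]+\mathbf Bu[t]),\qquad x[0]=0,\qquad u[t]\in[-1,1]^{n+1},\tag{6}
$$

with a linear readout. The entries of $\mathbf A$ and $\mathbf B$ range over $[-b,b]$, except that $\mathbf A_{ij}=0$ unless $j\to i$ is an edge. A cycle means a simple directed cycle, and a loop counts as one.

**Theorem 4.2.** *(i) Suppose no neuron lies on two distinct cycles. Let $L$ be the largest number of strongly connected components met by a path. Then, for every $b$, we have $h=0$ and*

$$
\operatorname{fat}_\gamma(\mathcal F_T)=O\big(T^{1-1/(L+2)}\log T\big)\qquad(T\ge2,\ e^{-T}\le\gamma\le1).
$$

*(ii) If some neuron lies on two distinct cycles and $b$ is large enough, then $\operatorname{fat}_{1/4}(\mathcal F_T)=\Theta(T)$.*

*(iii) The conclusion of (ii) also holds for two neurons with a fixed matrix satisfying $\mathbf A^2=0$.*

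A triangular recurrent matrix thus gives sublinear sample complexity however large its eigenvalues are, while a nilpotent one can give linear sample complexity. In particular, the spectral radius cannot replace the operator norm in length-independent RNN bounds, contrary to the suggestion in [1, Section 4].

### 4.1 Sharpness of the Entropy Bound

**Proposition 4.3.** *(i) For every $W$ there is an analytic model with $h=1$ and*

$$
\sup_{\gamma>0}\ \liminf_{T\to\infty}\ \operatorname{fat}_\gamma(\mathcal F_T)/T=Wh.
$$

*(ii) For every finite $k\ge1$ there is a model with uniformly bounded derivatives up to order $k$, with $h=0$ and $\operatorname{fat}_{1/2}(\mathcal F_T)=\Omega(T)$.*

*(iii) For every positive $f(T)=o(T)$ there is a model satisfying Assumption 3.1, with $h=0$ and $\operatorname{fat}_{1/2}(\mathcal F_T)\ge f(T)$ for large $T$.*

So the coefficient $Wh$, the requirement of infinite smoothness and the conclusion $o(T)$ cannot be improved in general.

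## 5 Conclusion and Future Work

For smooth recurrent models, topological entropy determines whether sample complexity can be sublinear in the sequence length. Sensitivity to the parameters does not determine this, and neither does the spectrum of the recurrent matrix. Selective SSM blocks have zero entropy, and making them unstable costs only a logarithm of the length. It remains open which rates occur among analytic models of zero entropy, and in particular whether diagonal tanh RNNs need only polylogarithmically many samples.

## 6 Limitations

The results describe growth in $T$ for a fixed architecture. The constants $C$ and $C_\eta$ are not explicit and may be large. The coefficient $Wh$ is attained by some models but need not be exact for a given one, and we do not show that the factor $L$ in Theorem 4.1 is needed. ReLU cells, unbounded parameters and zero-margin classification are not covered. Assumption 3.2 is stronger than the bounded Lipschitz assumption of [1]. Finally, we do not address optimization: the experiments in [1] show that unstable models can be hard to train.

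## Appendix A. Related Work

**Generalization bounds.** Length-independent bounds for recurrences use stability or contraction [1, 3, 4, 5]. Koiran and Sontag [6] obtain linear lower bounds by iterating a chaotic map. Fathollah Pour and Ashtiani [7] show that injected noise reduces the dependence on length to a logarithm. Bounds of the form $WL\log T$ are known for hard-attention Transformers [23] and for delta attention with affine gates [24]. Those models are piecewise polynomial in their parameters, whereas (2) is not. The work [29] studies distribution-dependent minimax rates for selective feature classes.

**Entropy and capacity.** Connecting topological entropy with VC dimension was proposed in [21], and [22] bounds the VC dimension of deep networks through an ensemble entropy. The closest result is that of Sanford and Chatziafratis [20]. For a fixed unimodal interval map, they relate the onset of chaos to the VC dimension of its iterates becoming infinite. Theorem 3.4 treats trainable, input-driven systems of any dimension and bounds the growth rate in $T$.

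**Techniques.** Lemmas C.2 and C.3 adapt the Yomdin–Gromov argument [8, 9] to driven systems. Tying the order of differentiation to the scale follows [11] and Yomdin's appendix to [10]. Lemma C.1 is a finite-length form of Bowen's fiber inequality [12], and the zero entropy of monotone interval systems appears in [13]. The proof of Theorem 3.4(iii) adapts the principle that positive entropy yields combinatorial independence [14, 15]. Theorem 4.1 uses Newman's rational approximation [25], which was applied to networks in [26]. Approximating the dependence on parameters to prove generalization also appears in [27]. The main new step is Lemma D.1, which converts Yomdin's charts into a few polynomial tests on the parameters.

## Appendix B. Useful Lemmas

**Lemma B.1 (Warren; [16, Corollary 2.1]).** *If $k\ge W$, then $k$ polynomials of degree at most $D$ in $W$ variables take at most $(8eDk/W)^W$ sign vectors in $\{-1,0,1\}^k$. The bound $(8eDk)^W$ therefore holds for all $k\ge1$.*

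**Lemma B.2 (Quantifier elimination; [17, Chapter 14]).** *Fix the number of variables and the number of defining polynomials. A coordinate projection of a semialgebraic set defined in degree at most $r$, where $r\ge2$, is a Boolean combination of sign conditions on at most $r^C$ polynomials of degree at most $r^C$.*

**Lemma B.3 (Binyamini–Novikov [10, Theorem 1]).** *Let $\Gamma\subset[0,1]^k$ have dimension $\mu$ and be defined by polynomial equations and strict inequalities whose degrees sum to $\beta$. Then $\Gamma$ is covered by the images of at most $\operatorname{poly}_k(\beta)\,r^\mu$ maps $\phi:(0,1)^\mu\to\Gamma$ of class $C^r$, with $\|\partial^\nu\phi\|\le\nu!$ for $|\nu|\le r$.*

The *ramp loss at margin $\gamma$* has labels $(a,\sigma)\in\mathbb R\times\{\pm1\}$. It equals $(\gamma-\sigma(z-a))/(2\gamma)$, clipped to $[0,1]$.

**Lemma B.4.** *(a) Suppose $\operatorname{fat}_\gamma(\mathcal F)\le D+\ln(1/\gamma)$ for all $\gamma\in(0,1]$. Under Assumption 3.2, $\operatorname{Gap}\le K\sqrt{(D+\ln(2\mathfrak l/\delta))/m}$ with probability at least $1-\delta$.*

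*(b) Suppose $\operatorname{fat}_\gamma(\mathcal F)\ge D\ge2$. For the ramp loss, the minimax expected excess risk and the worst-case expected gap are both at least $K^{-1}\min\{1,\sqrt{D/m}\}$.*

*Proof.* (a) Treat $l_1$ and $l_2$ separately. For a monotone $\mathfrak l$-Lipschitz function, the sets where it is at least $a+\tau$ and at most $a-\tau$ are opposite half-lines at distance at least $2\tau/\mathfrak l$. Hence $\operatorname{fat}_\tau(l_i\circ\mathcal F)\le\operatorname{fat}_{\tau/\mathfrak l}(\mathcal F)$.

By [18, Theorem 1], a class bounded by one has $L_2$ covering number at most $(2/\tau)^{K\operatorname{fat}_{\tau/K}}$ at scale $\tau$. Dudley's integral therefore bounds the Rademacher complexity of $l_i\circ\mathcal F$ by

$$
\frac K{\sqrt m}\int_0^1\sqrt{\big(D+\ln(K\mathfrak l/\tau)\big)\ln(2/\tau)}\,d\tau\le K\sqrt{\frac{D+\ln(2\mathfrak l)}m}.
$$

Symmetrization and McDiarmid's inequality finish the proof.

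(b) Use distributions on the shattered inputs, paired with their thresholds. The losses for $\sigma=1$ and $\sigma=-1$ sum to one, so every prediction has the loss of a randomized binary classifier. The class realizes all deterministic classifiers on these inputs. The standard agnostic lower bound of order $\min\{1,\sqrt{D/m}\}$ for VC dimension $D$ now applies [19, Chapter 5]. The excess risk of empirical risk minimization is at most twice the gap, which gives the second claim. ∎

## Appendix C. Covering Numbers

### C.1 Adding a layer

Suppose $X=X'\times X''$ and the component $x'$ evolves independently of $x''$. We allow $x'$ to be absent. Let $\mathcal N'_T$ be the partition number of Definition 3.2 for $x'$ alone. Let $\mathcal R''_k$ be the partition number of $X''$, maximized over $\theta$ and over all frozen driving sequences $(x'[t],u[t])$.

**Lemma C.1.** *If $\Phi$ is $\Lambda$-Lipschitz in $(\theta,x)$, with $\Lambda\ge1$, then for every $k\ge1$,*

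$$
\mathcal N_T(3\epsilon)\le\mathcal N'_T(\epsilon\Lambda^{-k})\,\mathcal R''_k(\epsilon)^{\lceil T/k\rceil}.
$$

*Proof.* Fix an input, a set in the partition for $x'$, and a reference parameter $\theta^*$ in that set. Split time into blocks of at most $k$ steps. In each block, the driving sequence of $\theta^*$ gives a partition of $X''$. Classify $\theta$ by the set that contains $x''_\theta$ at the start of each block.

Within a block, compare $x''_\theta$ with the trajectory that starts at the same point but uses $\theta^*$ and its driving sequence. Their distance satisfies $e_0=0$ and $e_{j+1}\le\Lambda\max\{\epsilon\Lambda^{-k},e_j\}$, so it stays at most $\epsilon$. Two parameters in the same class therefore have trajectories less than $3\epsilon$ apart. ∎

*Proof of Proposition 3.3.* When $x'$ is absent, $\mathcal N'_T(\rho)\le(1+1/\rho)^W$. Let $T\to\infty$ in Lemma C.1, then $k\to\infty$, then $\epsilon\to0$. This gives $h\le h_{\rm cell}$.

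With a free initial state, freezing the other parameters gives $\mathcal R_T\le\mathcal N_T$. The state at time $T$ is again an admissible initial state, so $\mathcal N_{T+T'}(\epsilon)\le\mathcal N_T(\epsilon)\mathcal N_{T'}(\epsilon)$. Fekete's lemma gives the limit. ∎

### C.2 Smooth charts

Fix $r\ge2$ and let $Q=(0,1)^W$. For $\rho\le1$, the cube $Q$ is a union of at most $(2/\rho)^W$ open cubes of side $\rho$. Call a $C^r$ map $f$ **$(\alpha,\beta)$-bounded** if

$$
\|\partial^\nu f\|\le|\nu|!\,\alpha\beta^{|\nu|-1}\qquad(1\le|\nu|\le r).
$$

Equivalently, at every point its nonconstant Taylor coefficients up to order $r$ are dominated by those of $\alpha S/(1-\beta S)$, where $S$ is the sum of the variables. Substituting one such series into another gives two rules.

- *Rescaling.* Precomposition with $s\mapsto s_0+\rho s$ turns $(\alpha,\beta)$ into $(\rho\alpha,\rho\beta)$.
- *Composition.* If $f$ maps into $\mathbb R^k$ and is $(\alpha,\beta)$-bounded, and $F$ is $(\alpha',\beta')$-bounded on its range, then $F\circ f$ is $(k\alpha\alpha',\ \beta+k\alpha\beta')$-bounded.

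Put $n_+=W+n$, $Y_t(\theta)=(\theta,x_\theta[t])$ and $F_u(\theta,x)=(\theta,\Phi(\theta,x,u))$. By Assumption 3.1, the maps $Y_0$, $F_u$ and $g$ are $(M,M_r)$-bounded for some $M,M_r\ge1$, where $M$ does not depend on $r$. Define

$$
\Lambda=n_+M\ge2,\qquad \epsilon=\epsilon_r=\frac{\Lambda^{-r}}{n_+M_r}.\tag{7}
$$

For an analytic model, $M_r$ can be taken constant, so $\epsilon_r\ge e^{-Cr}$.

**Lemma C.2.** *Let $H:Q\to\mathbb R^{n_+}$ be $(\Lambda^r\epsilon,2)$-bounded, and let $y\in\mathbb R^{n_+}$. The set $\{s:\|H(s)-y\|\le\epsilon\}$ is covered by the images of at most $r^C$ maps $\phi:Q\to Q$ of class $C^r$ for which $H\circ\phi$ is $(\epsilon,1)$-bounded.*

*Proof.* Cover $Q$ by a constant number of cubes of side $1/(4W\Lambda)$, and rescale one of them to $Q$. The derivatives of order $r$ of $\tilde H=(H-y)/\epsilon$ are then at most $r!\,(2W)^{-r}$.

Let $P$ be the Taylor polynomial of $\tilde H$ of degree $r-1$ at the center, and let $E=\tilde H-P$. For $|\nu|=j\le r$, Taylor's theorem gives

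$$
\|\partial^\nu E\|\le r!\,(2W)^{-r}\frac{W^{r-j}}{(r-j)!}\le j!\binom rj2^{-r}\le j!.
$$

So $\|E\|\le1$ and $E$ is $(1,1)$-bounded. Every point with $\|\tilde H\|\le1$ has $\|P\|\le2$, and hence lies in the projection of

$$
\Gamma=\{(s,v)\in Q\times(0,1)^{n_+}:P(s)=6v-3\cdot\mathbf 1\}.
$$

If $\Gamma$ is nonempty, it has dimension $W$, and its defining degrees sum to $O(r)$. Lemma B.3 covers it by $r^C$ maps $(\phi,\chi)$, each of which is $(1,1)$-bounded.

Now $P\circ\phi=6\chi-3\cdot\mathbf 1$ is $(6,1)$-bounded, and $E\circ\phi$ is $(W,W+1)$-bounded. Their sum $\tilde H\circ\phi$ is $(W+6,W+1)$-bounded. A final subdivision into cubes of side $1/(W+6)$ makes it $(1,1)$-bounded. ∎

**Lemma C.3.** *For every input of length $t\le T$, the cube $Q$ is covered by the images of at most $\mathcal N_T(\epsilon)\,r^{C(1+T/r)}$ maps $\psi:Q\to Q$ for which $Y_t\circ\psi$ is $(\epsilon,1)$-bounded.*

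*Proof.* Let $\Omega$ be the intersection of $Q$ with one set of the partition in Definition 3.2, and fix $\theta^*\in\Omega$. The set $\Omega$ lies in a closed cube of side $\epsilon$, so a constant number of open subcubes of $Q$ of side $\epsilon$ cover it. After rescaling any of these, $Y_0$ is $(M\epsilon,M_r\epsilon)$-bounded, hence $(\Lambda^r\epsilon,2)$-bounded. Lemma C.2 with $y=Y_0(\theta^*)$ covers $\Omega$ by $r^C$ charts that have the required property at time $0$.

Suppose $Y_i\circ\psi$ is $(\epsilon,1)$-bounded, and let $j=\min\{r,t-i\}$. Each step of the recurrence turns $(\alpha,\beta)$ into $(\Lambda\alpha,\beta+n_+M_r\alpha)$. By (7),

$$
n_+M_r\epsilon\,(1+\Lambda+\dots+\Lambda^{j-1})\le1,
$$

so $Y_{i+j}\circ\psi$ is $(\Lambda^r\epsilon,2)$-bounded. Every $\theta\in\Omega$ satisfies $\|Y_{i+j}(\theta)-Y_{i+j}(\theta^*)\|<\epsilon$. Lemma C.2 therefore replaces $\psi$ by $r^C$ charts $\psi\circ\phi$ that cover $\Omega\cap\psi(Q)$ and have the required property at time $i+j$.

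We reach time $t$ after $\lceil t/r\rceil$ repetitions. Summing over the sets $\Omega$ gives the bound. ∎

## Appendix D. Proof for Theorem 3.4: The Entropy Criterion

Write

$$
Z=\Big(1+\frac{T+\ln(1/\gamma)}r\Big)\ln r.
$$

By the chain rule and the convexity of $\Theta$, the map $\theta\mapsto z_\theta(u)$ is $\Lambda^{T+2}$-Lipschitz for every input of length at most $T$.

**Lemma D.1.** *For every such input $u$ and every threshold $a$, there is a set $\mathcal E\subset\mathbb R^W$ such that, for $\theta\in Q$,*

$$
z_\theta(u)>a+\tfrac34\gamma\ \Rightarrow\ \theta\in\mathcal E,\qquad z_\theta(u)<a-\tfrac34\gamma\ \Rightarrow\ \theta\notin\mathcal E.
$$

*Membership in $\mathcal E$ is determined by the signs of at most $\mathcal N_T(\epsilon_r)e^{CZ}$ polynomials of degree at most $r^C$.*

*Proof.* Take a chart $\psi$ from Lemma C.3. The map $\psi$ consists of the first $W$ coordinates of $Y_t\circ\psi$, and $z_{\psi(s)}(u)=g(Y_t(\psi(s)))$. By the composition rule and (7), both maps are $(1,2)$-bounded.

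Set $\tau=\gamma/(4\Lambda^{T+2})$. Cover the domain of $\psi$ by cubes of side $\rho=\tau^{1/r}/(2W)$. At most $(4W)^W\tau^{-W/r}\le e^{CZ}$ cubes are needed. On each cube $Q'$, let $P$ and $R$ be the Taylor polynomials of degree $r-1$ of $\psi(s)$ and $z_{\psi(s)}(u)$. Both errors are at most $(2W\rho)^r=\tau$.

Let $\mathcal E$ be the union, over all charts and cubes, of the sets

$$
\{\theta:\ \exists s\in Q'\text{ with }\|P(s)-\theta\|\le\tau\text{ and }R(s)\ge a\}.\tag{8}
$$

Suppose $z_\theta(u)>a+\frac34\gamma$. Write $\theta=\psi(s)$ for some chart. Then $s$ witnesses membership in one of the sets (8).

Conversely, suppose $s$ witnesses that $\theta\in Q$ belongs to a set (8). Then $\|\theta-\psi(s)\|\le2\tau$, and so

$$
z_\theta(u)\ge z_{\psi(s)}(u)-2\tau\Lambda^{T+2}\ge a-\tau-\gamma/2\ge a-\tfrac34\gamma.
$$

There are at most $\mathcal N_T(\epsilon_r)e^{CZ}$ sets (8). Lemma B.2 describes each by $r^C$ polynomials of degree at most $r^C$. ∎

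*Proof of (i).* Suppose $k\ge1$ inputs are $\gamma$-shattered. By continuity, we may move the $2^k$ witnessing parameters into $Q$ while keeping all margins above $\frac34\gamma$. These parameters have distinct membership patterns in the $k$ sets of Lemma D.1. Lemma B.1 gives

$$
2^k\le\big(8e\,r^C\,k\,\mathcal N_T(\epsilon_r)\,e^{CZ}\big)^W,
$$

and hence

$$
k\le W\log\mathcal N_T(\epsilon_r)+CZ+W\log k.
$$

The witnesses are also pairwise at least $\gamma\Lambda^{-T-2}$ apart. Thus $2^k\le(1+\Lambda^{T+2}/\gamma)^W$, which gives $k\le C(T+\ln(1/\gamma))$. Since $\ln x\le\ln r+x/r$ for $x>0$, we have $W\log k\le CZ$. This proves (4). ∎

*Proof of (ii).* Choose $r$ so that the constant in (4) satisfies $C(\ln r)/r\le\min\{\eta/2,1\}$. The numbers $\mathcal N_T(\epsilon)$ are finite and nonincreasing in $\epsilon$. The definition of $h$ therefore gives a constant $C'_\eta$ with $W\log\mathcal N_T(\epsilon_r)\le(Wh+\eta/2)T+C'_\eta$ for all $T$. Hence

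$$
\operatorname{fat}_\gamma(\mathcal F_T)\le(Wh+\eta)T+C_\eta+\ln(1/\gamma),
$$

and Lemma B.4(a) applies. ∎

*Proof of (iii).* Choose $\epsilon,\beta>0$ such that $\log\mathcal N_T(\epsilon)\ge2\beta nT$ for infinitely many $T$. With a free initial state, Proposition 3.3 lets us require this for all large $T$. Let $X\subset[-R,R]^n$ and $B=\lceil4R/\epsilon\rceil+2$. Choose an integer $J\ge2$ and then $c\in(0,1)$ such that

$$
\frac{\log(eJB)}J+c\log\frac{eB}c\le\beta.
$$

Put $\gamma=\epsilon/(4J)$. The $J$ grids $G_j=\frac\epsilon2(\mathbb Z+j/J)$, for $0\le j<J$, have disjoint open $\gamma$-neighborhoods.

Suppose $\operatorname{fat}_\gamma(\mathcal F_T)\le cT$, and fix an input of length $T$. Each $\theta$ gives a vector $v\in[-R,R]^{nT}$ of state coordinates at times $1,\dots,T$. For some $j$, at most $nT/J$ of these coordinates are at distance less than $\gamma$ from $G_j$. Call them exceptional. Record $j$, the exceptional set, and the half-open grid interval containing each exceptional coordinate. There are at most $J(eJB)^{nT/J}$ records.

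Among the parameters with a given record, consider the bits $\mathbf 1[v_i\ge a]$, for nonexceptional $i$ and $a\in G_j\cap[-R,R]$. There are at most $BnT$ bits. A shattered set of bits uses each $i$ at most once, because thresholds on one number are nested. Its bits that belong to a fixed neuron correspond to distinct prefixes of the input. The readout that selects this neuron $\gamma$-shatters those prefixes, since $|v_i-a|\ge\gamma$.

The bit vectors thus have VC dimension at most $cnT$. By the Sauer–Shelah lemma, there are at most $(eB/c)^{cnT}$ of them.

Parameters with the same record and the same bits have states within $\epsilon/2$ at times $1,\dots,T$. A further subdivision into a constant number of sets handles $\theta$ and $x[0]$. Hence $\log\mathcal N_T(\epsilon)\le\beta nT+C$. This is impossible for the large values of $T$ chosen above, so $\operatorname{fat}_\gamma(\mathcal F_T)>cT$ for them. Lemma B.4(b) gives the risk bound. ∎

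## Appendix E. Proof for Theorem 4.1: Selective SSMs

*Proof of (i).* Let $H=T+\ln(1/\gamma)$ and $\zeta=e^{-C_0H}$, where $C_0$ is chosen below. For a fixed input, we approximate the output by a rational function of $\theta$.

*Coefficients.* A function that is real-analytic near a compact box has polynomial approximations of degree $k$ with error $O(e^{-ck})$, by the Bernstein–Walsh–Siciak theorem [28]. Replace each coefficient map in (3) by a polynomial of degree $O(H)$ with error at most $\zeta$ on $\Theta\times[-2,2]^d$. As long as the layer inputs stay in $[-2,2]^d$, all exact and approximate states and streams are bounded by $e^{CT}$.

*Normalization.* Following Newman [25], let $p(s)=\prod_{i=0}^I(s+2^i)^J$. For $1\le s\le2^I$, every ratio $|s-2^i|/(s+2^i)$ is at most $1$, and one of them is at most $1/3$. Hence $|p(-s)/p(s)|\le3^{-J}$, and

$$
\frac{p(s)-p(-s)}{s\,(p(s)+p(-s))}
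$$

approximates $1/s$ with relative error at most $3^{1-J}$. After canceling $s$, it is a rational function of $s^2$ with a positive denominator. We use it with $s^2=1+\|v\|_2^2$, $I=O(T)$ and $J=O(H)$. This approximates the normalization to within $\zeta$ in degree $O(H^2)$, and it keeps the next layer's inputs in $[-2,2]^d$.

*Error.* Suppose a layer's inputs and incoming stream have error at most $\omega$ at all positions. Unrolling the linear recurrence bounds the error of its outgoing stream by $e^{CT}(\omega+\zeta)$. Exact normalization is $1$-Lipschitz in the Euclidean norm. After $L$ layers the output error is therefore at most $e^{CT}\zeta$, with $C$ independent of $C_0$. This is less than $\gamma$ when $C_0$ is large.

*Degree.* Suppose a layer's inputs and incoming stream are written over one positive denominator, common to all positions, with all degrees at most $D$. Then:

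- the approximate coefficients have degree $O(HD)$;
- the outgoing stream has degree $O(THD)$ over a common denominator;
- each normalized vector has degree $O(TH^3D)$;
- a common denominator for all positions has degree $O(T^2H^3D)=O(H^5D)$.

The approximate output thus has a positive denominator and degree at most $D_*=CH^{5L}$.

Suppose $k\ge W$ inputs are $\gamma$-shattered. Comparing their approximate outputs with the thresholds gives $k$ polynomials of degree at most $D_*$ that take all $2^k$ strict sign vectors. By Lemma B.1, $2^{k/W}\le8eD_*k/W$. Since $y\le2^{y/2}$ for $y\ge4$, it follows that

$$
k\le2W\log(8eD_*)=10\,WL\log H+C.
$$

This is at most $10\,WL\log T+\ln(1/\gamma)+C$, so Lemma B.4(a) gives the bound on the gap. ∎

*Proof of (ii).* Fix a small $\beta>0$. Set

$$
p=0,\quad q=0,\quad\mathbf W_B=\mathbf W_C=\beta\mathbf 1e_1^\top,\quad w=\beta(0,1,\dots,1)^\top.
$$

Use inputs with $u_1[t]=\beta$ and only one other nonzero channel $j$. If $a_{ji}$ are the diagonal entries of $\mathbf A_c$, the output is

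$$
z=\kappa\sum_{i=1}^NP(\lambda_{ji}),\qquad\kappa=\beta^5\ln2,\qquad\lambda_{ji}=2^{a_{ji}},\qquad P(\lambda)=\sum_{t=0}^{T-2}u_j[T-1-t]\,\lambda^t.
$$

Place $M=N2^k$ equally spaced nodes in $[2^{s/2},2^s]$, including the endpoints. Split them into $N$ groups, and index each group by $\{\pm1\}^k$. For a group $i$ and a position $\ell\le k$, we want $\kappa P$ to equal the $\ell$-th sign of the index on group $i$, and zero at all other nodes.

Take $P(\lambda)=\lambda^{\lfloor T/2\rfloor}P_0(\lambda)$, where $P_0$ is the required Lagrange interpolant of degree less than $M$. Each Lagrange basis polynomial has coefficients at most $C^M$. Indeed, its numerator does, and its denominator has absolute value at least

$$
(c/M)^{M-1}\,\mu!\,(M-1-\mu)!\ge c^M
$$

for some $0\le\mu<M$. The coefficients of $P$ are therefore at most $C^M2^{-s\lfloor T/2\rfloor/2}$. For $M\le cT$ and large $T$, they are at most $\beta$ and $\deg P\le T-2$. So $P$ comes from an admissible input.

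This gives one input for each triple $(j,i,\ell)$. Given any labels, choose $\lambda_{ji}$ to be the node of group $i$ whose index lists the labels of $(j,i,1),\dots,(j,i,k)$. Every output then equals its label. Hence

$$
\operatorname{fat}_1(\mathcal F_T)\ge N(d-1)\lfloor\log(cT/N)\rfloor.
$$

Finally, $W=3Nd+2d+1\le12N(d-1)$. ∎

## Appendix F. Proof for Theorem 4.2: Tanh RNNs

*Proof of (i).* Define the level of a neuron as the largest number of strongly connected components met by a path ending there. Edges never decrease the level, and an edge within a level lies within a component. Every edge within a component lies on a cycle. By the hypothesis, each neuron therefore has at most one incoming edge from its own level.

Freeze the parameters, the input and the lower levels. Each coordinate of the current level at time $t$ is then a monotone function of a single initial coordinate. Pulling back a grid of mesh $\epsilon/2$ at times $0,\dots,k$ cuts each initial coordinate into $O(k/\epsilon)$ intervals. Thus $\mathcal R''_k(\epsilon)\le(Ck/\epsilon)^n$ for $\epsilon\le1$.

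Let $r=\lceil T^{1/(L+2)}\rceil$, and let $\mathcal N^{(\ell)}_T$ be the partition number for the first $\ell$ levels. We claim that, for each fixed $\kappa\ge1$ and $0\le\ell\le L$,

$$
\log\mathcal N^{(\ell)}_T\big(\exp(-\kappa r^{L+1-\ell})\big)=O(r^{L+1}).\tag{9}
$$

For $\ell=0$, only $\theta$ has to be resolved, and (9) is immediate. For $\ell\ge1$, apply Lemma C.1 with $3\epsilon=\exp(-\kappa r^{L+1-\ell})$ and $k=r^{L+2-\ell}$. The first factor is controlled by (9) at level $\ell-1$, with a larger $\kappa$. Since $\lceil T/k\rceil\le r^\ell$, the logarithm of the second factor is at most $r^\ell\cdot O(r^{L+1-\ell})$. This proves (9).

At $\ell=L$, the scale in (9) tends to zero and $r^{L+1}=o(T)$, so $h=0$. The model is analytic, so $\epsilon_r\ge e^{-Cr}$. Substituting (9) into (4) gives $\operatorname{fat}_\gamma(\mathcal F_T)=O(r^{L+1}\log r)$. ∎

The upper bounds in (ii) and (iii) follow from the estimate $k\le C(T+\ln(1/\gamma))$ in Appendix D. The lower bounds use a standard horseshoe argument.

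**Lemma F.1.** *Let $s_0,s_1,\dots$ be continuous functions on a compact interval, and let the range of $s_0$ contain $I=[-\frac34,\frac34]$. Suppose $s_{i+1}$ lies beyond one fixed end of $I$ whenever $|s_i|=\frac14$, and beyond the other end whenever $|s_i|=\frac34$. Then $s_0,\dots,s_j$ realize every sign pattern with margin $\frac14$, for each $j$.*

*Proof.* Suppose the image of an interval under $s_i$ contains $I$. For either sign, some subinterval is mapped exactly onto $\pm[\frac14,\frac34]$. By the intermediate value theorem, its image under $s_{i+1}$ contains $I$. Continue by induction. ∎

Let $\chi(s)=1$ for $|s|<\frac12$ and $\chi(s)=-1$ for $|s|>\frac12$.

*Proof of (iii).* Take

$$
\mathbf A=a\begin{pmatrix}1&-1\\1&-1\end{pmatrix},
$$

so that $\mathbf A^2=0$, and write $s=x_1-x_2-1$. Use one input coordinate at the first step to set $x[1]=(\tanh\vartheta,-\tanh\vartheta)$, where $\vartheta\in[0,2]$ is a weight in $\mathbf B$. The resulting range of $s$ contains $I$.

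At later steps, use the other input coordinates to supply the biases $-a/2$ and $-3a/2$. The update becomes

$$
s\mapsto\tanh\big(a(s+\tfrac12)\big)-\tanh\big(a(s-\tfrac12)\big)-1.
$$

It tends to $\chi(s)$ at $\pm\frac14$ and $\pm\frac34$ as $a\to\infty$. For large $a$, Lemma F.1 shows that all $T$ prefixes are $\frac14$-shattered, with $w=(1,-1)$ and threshold $1$. ∎

*Proof of (ii).* Let $G'$ be the union of two distinct cycles through one neuron. It is strongly connected. Let the cycles have lengths $k_1,k_2$, with least common multiple $k_0$. The quotients $k_0/k_1$ and $k_0/k_2$ are coprime, so we may assume that $k_0/k_1$ is odd. Choose an edge that lies only on the first cycle and give it weight $-a$. Give the other edges of $G'$ weight $a$, and all remaining edges weight zero.

The sign of a walk is the product of its edge signs. Repeating the two cycles gives two walks with the same endpoints, the same length and opposite signs. Choose a shortest such pair $P,P'$ in $G'$, of length $j$, with $P$ positive. Then $j\ge2$, and minimality has two consequences.

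- For $0<t<j$, we have $P_t\ne P'_t$. Otherwise the first parts or the second parts would form a shorter pair.
- For $1<t<j$, the graph $G'$ has no edge $P_{t-1}\to P'_t$ or $P'_{t-1}\to P_t$. A walk that switches along such an edge would differ in sign from $P$ or from $P'$. Deleting their shared initial or final part would give a shorter pair.

Append a walk from the common endpoint back to the starting neuron $v$, and let $k$ be the total length. Repeat this schedule periodically. At each time, call the one or two neurons visited by the walks *active*.

Take $\mathbf B=[\,b\mathbf I_n,\ \vartheta e_v\,]$ with $\vartheta\in[-1,1]$. The last input coordinate is used only at the first step, where it loads $\tanh\vartheta$ into $v$. The range of this value contains $I$. The other coordinates supply arbitrary biases in $[-b,b]$.

Give each inactive neuron the bias $b$, so that its value is at least $\tanh(b-na)$. Choose the biases of the active neurons to cancel the inactive neurons' contributions, computed as if their values were exactly $1$. Add the following offsets.

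- If $v$ holds $s$, make $P_1$ receive $\pm a(s+\frac12)$ and $P'_1$ receive $\pm a(s-\frac12)$, with the signs of the corresponding edges.
- Add $-a$ at the neuron where the two walks merge.

Let $f(s)$ be the value returned to $v$ after $k$ steps when the inactive values are exactly $1$. The two walks do not interact before they merge. As $a\to\infty$, the preactivation at the merge, divided by $a$, tends to

$$
\operatorname{sgn}(s+\tfrac12)-\operatorname{sgn}(s-\tfrac12)-1=\chi(s)\qquad(s\ne\pm\tfrac12).
$$

Thus $f\to\sigma\chi$ away from $\pm\frac12$, where $\sigma$ is the sign of the return walk. Fix $a$ so that the error is below $\frac18$ at $\pm\frac14$ and $\pm\frac34$. Then take $b$ large enough that all the biases are admissible and the true returned value is always within $\frac18$ of $f(s)$.

Lemma F.1 now applies to the values of $v$ at times $1,1+k,1+2k,\dots$, as functions of $\vartheta$. Hence $\operatorname{fat}_{1/4}(\mathcal F_T)\ge\lfloor T/k\rfloor$. ∎

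## Appendix G. Proof for Proposition 4.3: Sharpness

*Proof of (i).* Let $X$ be the unit circle in $\mathbb C$, with $x[0]=1$ and output $\operatorname{Im}x$. An input $j\in\{1,\dots,W\}$ resets the state to $e^{2\pi\mathrm i\theta_j}$, and the input $*$ squares it. Each step at most doubles arc length, so $h\le h_{\rm cell}\le1$.

The input $j$ followed by $t$ copies of $*$ gives $\sin(2\pi2^t\theta_j)$. Its sign reads binary digit $t+1$ of $\theta_j$. Fix $k\ge3$, and force each block of $k$ digits to end in $01$. Every remaining digit is then read with margin at least $2^{-k}$. Therefore

$$
\operatorname{fat}_{2^{-k}}(\mathcal F_T)\ge W(k-2)\lfloor T/k\rfloor.
$$

Letting $k\to\infty$ shows that the supremum in the statement is at least $W$. By (4) it is at most $Wh\le W$, so equality holds throughout. ∎

*Proof of (ii) and (iii).* Fix numbers $\omega_j\ge1$. Take $W=1$, $X=[-1,1]$, $x[0]=0$ and output $x$. For $1\le i\le j$, the input $(j,i)$ resets the state to $2^{-j\omega_j}\sin(2^i\pi\theta)$. The input $*$ applies $x\mapsto\tanh(2x)$. All these maps are monotone in $x$ and uniformly Lipschitz in $(\theta,x)$. Hence $\mathcal R_T(\epsilon)=O(T/\epsilon)$, and Proposition 3.3 gives $h=0$.

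At the midpoints of the $2^j$ dyadic intervals of length $2^{-j}$, the resets $(j,1),\dots,(j,j)$ realize all sign patterns, with magnitude at least $2^{-j\omega_j-j}$. The input $*$ preserves signs and satisfies $|\tanh(2x)|\ge\min\{\frac32|x|,\frac12\}$. So $j$ sequences of length at most $Kj\omega_j$ are $\frac12$-shattered.

The $k$-th derivative of a reset is at most $\pi^k2^{j(k-\omega_j)}$. Taking $\omega_j=k$ proves (ii). For (iii), take

$$
\omega_j=\max\Big\{1,\ \inf_{T\ge j}\frac T{K\lceil f(T)\rceil}\Big\}.
$$

Then $\omega_j\to\infty$, so Assumption 3.1 holds. For large $T$, the choice $j=\lceil f(T)\rceil$ satisfies $Kj\omega_j\le T$, which proves the claim. ∎
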